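# Orthonormal Wavelets for Piecewise-Smooth Signals on Directed Graphs with an Excluded Minor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct orthonormal wavelet bases on directed graphs with arbitrary nonnegative weights, provided that the underlying undirected graph is planar or, more generally, excludes a fixed minor. For any absorbing random walk on such a graph with $N$ nodes, one basis represents every row and column of the matrix of absorption probabilities to accuracy $\epsilon$ with $\mathrm{polylog}(N/\epsilon)$ coefficients. This bound does not depend on the weights and needs no reversibility. We then obtain one basis that represents piecewise-bandlimited signals, over all partitions, to relative accuracy $\epsilon$ with $(K+B)\,\mathrm{polylog}(NT/\epsilon)$ coefficients. Here $K$ is the total bandwidth and $B$ is the number of boundary nodes. Each band is assumed to have a fixed relative margin below its cutoff frequency, and $T$ bounds the reciprocal cutoffs and the condition numbers of the local Fourier bases. Guarantees for denoising and for blind recovery from compressed samples follow. The first result fails on general graphs.

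## I. Introduction

Classical wavelets represent a piecewise-smooth signal with few coefficients, using an orthonormal basis that is fixed before the discontinuities are known. Counterparts on graphs include Haar-like bases [1], [3], [4], diffusion wavelets [5], spectral graph wavelets [6] and graph samplets [7].

Chen, Varma, Singh and Kovačević [1] defined a piecewise-bandlimited graph signal as one that, on each piece of a partition, combines the first few Fourier vectors of that piece. They represented such signals in a redundant dictionary. Their sparsity bound is proportional to the product of the bandwidth and the cut size. Their error is a constant fixed by the graph partitioning, so it cannot be prescribed; see also [2]. They left frame bounds on directed graphs and blind recovery of piecewise-smooth signals for future work.

In this paper, we obtain an orthonormal representation of any prescribed accuracy on directed graphs with an excluded minor. A planar road network with one-way streets is an example. The main difficulty is that a directed graph need not have a symmetric Laplacian, and arbitrary weights need not respect any given geometry. We therefore build the geometry from the trajectories of the random walk.

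**Contributions.** Suppose that the underlying undirected graph has no $K_h$ minor, where $h$ is fixed.

- **Low-rank structure.** Any node set has a balanced splitting with a buffer across which every absorption matrix has polylogarithmic numerical rank, whatever the weights (Theorem 1). This is the main technical result.
- **Smooth graph signals.** All impulse responses of an absorption matrix have $\epsilon$-approximations with $\mathrm{polylog}(N/\epsilon)$ terms in one orthonormal basis (Theorem 2). On general graphs, $\Omega(N/\log N)$ terms can be necessary at accuracy of order $1/N$ (Theorem 3).
- **Piecewise-smooth graph signals.** One basis serves all partitions, with sparsity additive in the number of sources and the number of boundary nodes (Theorem 4). Under the margin, cutoff and conditioning assumptions of Definition 4, the same holds for piecewise-bandlimited signals (Theorem 5).

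These are existence results. The logarithmic exponents are large, and we do not analyze the time needed to construct the bases.

**Outline of the paper.** Section II fixes the setting. Section III proves the low-rank theorem. Sections IV and V treat smooth and piecewise-smooth graph signals. Section VI compares the results with earlier work and concludes.

## II. Signal Processing on Graphs

Let $G$ be a directed graph on a set $\mathcal V$ of $N\ge2$ nodes, with nonnegative weighted adjacency matrix $W$. Its out-degrees are $d_u=\sum_v W_{uv}$ and its Laplacian is $L=\mathrm{diag}(d)-W$. The transition Laplacian is the case in which $W$ is stochastic.

The *underlying graph* $\bar G$ joins distinct nodes $u,v$ when $W_{uv}+W_{vu}>0$. Except in Theorem 3, we assume that $\bar G$ has no $K_h$ minor, where $h\ge3$. That is, $\bar G$ does not contain $h$ disjoint, connected, pairwise adjacent node sets. Planar graphs satisfy this with $h=5$.

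**Definition 1.** An *absorption matrix* is a matrix $R=(L+Q)^{-1}Q$, where $Q$ is diagonal and nonnegative and $L+Q$ is invertible.

The choice $Q=I/t$ gives the lowpass filter $(I+tL)^{-1}$. For the transition Laplacian, the rows of this filter are the personalized PageRank vectors.

Fix $c>\max_u d_u$, and let $(X_n)_{n\ge0}$ be the random walk with transition matrix $P=I-L/c$. With $\Theta=c(cI+Q)^{-1}$, we have
$$R=\sum_{n\ge0}(\Theta P)^n(I-\Theta).$$
Thus $R(a,y)$ is the probability that the walk from $a$ is absorbed at $y$, if each visit to a node $v$ absorbs it with probability $1-\Theta_{vv}$. In particular, $R$ is stochastic. Unless stated otherwise, the walk runs without absorption.

We write $X[n,n']$ for the set $\{X_n,\dots,X_{n'}\}$, which is connected in $\bar G$. The impulse at $v$ is $e_v$. The matrix norm $\|\cdot\|_\infty$ is the largest absolute row sum. Empty maxima are zero, $0<\epsilon\le1/2$, and all implied constants are absolute.

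## III. Foundations

We first show that the nodes of a trajectory have few distinguishable futures. We use this to build a height function on the graph, and then show that interaction across many of its levels has low rank.

### A. Complexity of a Trajectory

Let $J=\lceil\log_2N\rceil+1$. For $Z\subseteq\mathcal V$, let $\tau_Z=\min\{n\ge0:X_n\in Z\}$, and set
$$H_Z(a,y)=\mathbb P_a(\tau_Z<\infty,\ X_{\tau_Z}=y),$$
$$H^j_Z(a,y)=\mathbb P_a\big(\tau_Z<\infty,\ X_{\tau_Z}=y,\ |X[0,\tau_Z]|\le2^j\big).$$
For $0\le j\le J$, let $Z_j$ be a random set, independent of the walk, that contains each node independently with probability $2^{-j}$. Define
$$\Xi_j(A)=\mathbb E\sum_y\max_{a\in A}H_{Z_j}(a,y).$$
This set function is monotone, subadditive, and at most $1$ on singletons.

Let $Y_j$ be the set of the first $2^j$ distinct nodes visited by the walk, or all visited nodes if there are fewer. Counting distinct nodes instead of steps is what makes our bounds independent of the weights.

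**Lemma 1.** For every starting node, every $0\le j\le J$, and every event $\mathcal E$ of the walk with probability at least $2^{-J}$,
$$\mathbb E[\Xi_j(Y_j)\mid\mathcal E]\le D:=(6+4\ln N)(J+2).$$

*Proof.* We first bound the unconditional mean. Fix $Z$. Divide the walk into stages: one begins at time $0$, and a new one begins at the first visit to each node of $Z$.

During a stage, let $Z'$ be the set of nodes of $Z$ not yet visited. For $y\in Z'$, we have $H_Z(\cdot,y)\le H_{Z'}(\cdot,y)$. Moreover, $H_{Z'}(X_n,y)$ is a martingale in $[0,1]$ until the next stage begins. If its initial value is $u_y$, Doob's inequality bounds its expected maximum by
$$\int_0^1\min(1,u_y/z)\,dz=u_y\big(1+\ln(1/u_y)\big).$$
This expression is increasing and concave in $u_y$, and $\sum_yu_y\le1$. Its sum over $y$ is therefore at most $1+\ln N$.

The set $Y_j$ is covered by the initial stage and the stages that begin at nodes of $Z\cap Y_j$. Whether a stage is one of these is known when it begins. A node of $Z\setminus Y_j$ belongs to $Z'$ in all these stages, and each node of $Z\cap Y_j$ contributes at most $1$. Hence
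$$\mathbb E\sum_y\max_{a\in Y_j}H_Z(a,y)\le(1+\ln N)(1+\mathbb E|Z\cap Y_j|)+\mathbb E|Z\cap Y_j|.$$
Average over $Z=Z_j$, using $\mathbb E|Z_j\cap Y_j|\le1$. We obtain $\mathbb E\,\Xi_j(Y_j)\le3+2\ln N$. With $b=6+4\ln N$, it follows that $\mathbb P(\Xi_j(Y_j)>b)\le1/2$ from every starting node.

We next apply Khas'minskii's restarting argument [17]. Let $\sigma_0=0$, and let $\sigma_{i+1}$ be the first $n>\sigma_i$ with $\Xi_j(X[\sigma_i,n])>b$. By the strong Markov property,
$$\mathbb P\big(\sigma_i<\infty,\ |X[0,\sigma_i]|\le2^j\big)\le2^{-i}.$$
Outside this event, $Y_j$ is covered by $i$ sets on each of which $\Xi_j\le b$. Thus $\mathbb P(\Xi_j(Y_j)>ib)\le2^{-i}$, and
$$\mathbb E[\Xi_j(Y_j)\mid\mathcal E]\le b\sum_{i\ge0}\min(1,2^{J-i})=b(J+2).\qquad\blacksquare$$

### B. Height Functions

The next lemma is the only place where the excluded minor is used. Its proof adapts the flow and crossing method of [13]–[15].

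**Lemma 2.** Let $C\subseteq\mathcal V$ have at least two nodes, and let $s\ge1$ be an integer. There are a function $g:\mathcal V\to\{0,\dots,s\}$ and a set $\mathcal O\subseteq\mathcal V$ such that:

(a) $g$ takes each of the values $0$ and $s$ on at least $|C|/8$ nodes of $C$;

(b) $|g(u)-g(v)|\le1$ on every edge of $\bar G$ with both ends outside $\mathcal O$;

(c) $|\mathcal O|+\sum_y\mu(y)=O(h^4s^2J^6)$, where
$$\mu(y)=\sum_{j=0}^J\mathbb E\max_{a:\,|g(a)-g(y)|\ge2}H^j_{Z_j}(a,y).$$

*Proof.* **Cells and strands.** A *cell* of scale $j\in\{0,\dots,J\}$ is a tuple $F=(j,Z,y,\theta)$ with $\mathbb P(Z_j=Z)>0$, $y\in Z$ and $\theta\in\{1,1/2,\dots,2^{-J}\}$. Its node set and weight are
$$V_F=\{a:H_Z^j(a,y)\ge\theta\},\qquad\nu_F=\theta\,\mathbb P(Z_j=Z).$$
Note that $y\in V_F$. The *unit cell* $(0,\mathcal V,v,1)$ has node set $\{v\}$ and weight $1$.

For $a\in V_F$, the *strand* of $F$ from $a$ is the random set $X[0,\tau_Z]$, conditioned on the event that defines $H^j_Z(a,y)$. It is connected and contains $a$ and $y$. For a fixed set $A$, the Markov property at the first visit to $A$ gives
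$$\mathbb P(\text{the strand meets }A)\le\theta^{-1}\max_{v\in A}H_Z(v,y).\tag{1}$$
The strand lies in $Y_{j'}$ for every $j'\ge j$, so Lemma 1 gives
$$\mathbb E\,\Xi_{j'}(\text{strand})\le D\qquad(j\le j'\le J).\tag{2}$$
Both bounds hold for every $a\in V_F$.

**A flow.** A *step* from $u$ to $v$ is of one of two kinds. Either it names a cell $F$ with $u,v\in V_F$, and uses the strands of $F$ from $u$ and from $v$. Or $uv$ is an edge of $\bar G$, and it uses the strands $\{u\}$ and $\{v\}$ of the two unit cells. Put
$$r=sJ,\qquad\kappa=\frac1{16h^4r(J+1)^2D}.$$
A *route* is a sequence of between $1$ and $2r$ consecutive steps. It uses at most $4r$ strands, whose union is connected and contains both ends of the route.

Assign nonnegative amounts to routes with ends in $C$, subject to two constraints. Each ordered pair in $C\times C$ receives at most $|C|^{-2}$. Each cell $F$ has load at most $\kappa\nu_F$, where a route contributes its amount once for each strand of $F$ that it uses.

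Choose an assignment of maximum total amount, and call a cell *full* if its constraint is tight. The loads sum to at most $4r$, so
$$\sum_{F\text{ full}}\nu_F\le4r/\kappa=O(h^4s^2J^6).\tag{3}$$
Let $\Gamma$ be the undirected graph that joins distinct nodes when some step between them uses no full cell.

**Balls are small.** We claim that every ball of radius $r$ in $\Gamma$ contains at most $|C|/2$ nodes of $C$. Suppose that one meets $C$ in a larger set $C'$. Since $|C'|\ge2$, any two nodes of $C'$, equal or not, are joined by a route without full cells. By maximality, each such pair receives exactly $|C|^{-2}$.

Choose a uniform pair in $C'\times C'$, then a route between them with probability proportional to its amount, and then the strands independently. The expected number of strands belonging to $F$ is at most $4\kappa\nu_F$. By (1), the expected number of scale-$j$ strands that meet a fixed set $A$ is at most
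$$4\kappa(J+1)\,\Xi_j(A).$$
Now take two independent routes of this kind. Charge each intersection to the strand of smaller scale, and apply (2). The probability that the two unions of strands meet is at most
$$2\cdot4r\cdot4\kappa(J+1)^2D=2/h^4.\tag{4}$$

Choose independent uniform nodes $z_i$ and $z_{ij}=z_{ji}$ in $C'$, for distinct $i,j\in\{1,\dots,h\}$. For each ordered pair $(i,j)$, sample a route from $z_i$ to $z_{ij}$ as above. Let $p_{ij}$ be a path from $z_i$ to $z_{ij}$ within its strands.

The routes for $(i,j)$ and $(k,l)$ are independent when $i\ne k$ and $\{i,j\}\ne\{k,l\}$. There are fewer than $h^4/2$ such pairs of routes. By (4), there is an outcome in which all the corresponding pairs of paths are disjoint.

For $i<j$, shorten $p_{ij}$ so that it ends just before it first meets $p_{ji}$. It remains nonempty, because $z_i$ lies on a path $p_{ik}$ with $k\notin\{i,j\}$, and that path avoids $p_{ji}$. The $h$ sets $\bigcup_{j\ne i}p_{ij}$ are now connected, disjoint and pairwise adjacent. They form a $K_h$ minor, and this contradiction proves the claim.

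**The height function.** We grow balls as in [16]. Start with $C'=C$ and $A=\emptyset$. Choose $v\in C'$, and let $n_i$ count the nodes of $C'$ within $\Gamma$-distance $is$ of $v$. Since $2^J>N$, some $i<J$ satisfies $n_{i+1}\le2n_i$. Add the inner $n_i$ nodes to $A$, and delete all $n_{i+1}$ nodes from $C'$. Repeat until at least $|C|/4$ nodes have been deleted.

Each round deletes at most $|C|/2$ nodes. At the end, $|A|\ge|C|/8$ and $|C'|\ge|C|/4$, and the two sets are more than $s$ apart. Define
$$g(v)=\min\{s,\mathrm{dist}_\Gamma(v,A)\},$$
and let $\mathcal O$ consist of the nodes whose unit cell is full. Then (a) and (b) hold, and (3) bounds $|\mathcal O|$.

Finally, fix $j$, a value $Z$ of $Z_j$, and $y$. Let $m$ be the corresponding maximum in the definition of $\mu$. If $m\ge2^{-J}$, choose the dyadic $\theta$ with $\theta\le m<2\theta$. The cell $(j,Z,y,\theta)$ contains two nodes whose heights differ by at least $2$, so it is full. Therefore
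$$\sum_y\mu(y)\le2\sum_{F\text{ full}}\nu_F+(J+1)N2^{-J},$$
and (3) gives (c). $\blacksquare$

### C. Crossing the Levels

Fix $g$ and $\mathcal O$ from Lemma 2, and call $\{g=i\}$ *level $i$*. Let $i'=i\pm3J$. For $a$ on level $i$ and $b$ on level $i'$, let $M(a,b)$ be the probability that the walk from $a$ first reaches level $i'$ at $b$, without visiting $\mathcal O$ up to that time. We call $M$ a *crossing matrix*.

**Lemma 3.** Every crossing matrix satisfies
$$\sum_b\max_aM(a,b)\le\beta:=32(J+1)\sum_y\mu(y)=O(h^4s^2J^7).$$

*Proof.* Take $i'=i+3J$; the other direction is symmetric. Let $\sigma_k$ be the first time on level $i+3k$.

Consider a trajectory counted by $M(a,b)$. By Lemma 2(b), $\sigma_0<\dots<\sigma_J$. The sets $A_k=X[\sigma_k,\sigma_J]$ decrease with $k$, and their sizes lie between $1$ and $N$. Hence $|A_{k+1}|\ge|A_k|/2$ for some $k<J$.

Call $y$ *far for $k$* if $|g(y)-i-3k|\ge2$. Every node is far for $k$ or for $k+1$. So for one of these two indices, which we rename $k$, at least a quarter of $A_k$ is far for $k$.

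Choose $j\le J$ with $2|A_k|\le2^j<4|A_k|$. The probability that $Z_j\cap A_k$ consists of a single node, and that this node is far for $k$, is at least
$$\frac{|A_k|}4\,2^{-j}(1-2^{-j})^{|A_k|}\ge\frac1{32}.$$

Let $\mathcal E_{k,j}$ be the following event. Starting at time $\sigma_k$, the walk first meets $Z_j$ no later than $\sigma_J$, at a node that is far for $k$, having visited at most $2^j$ distinct nodes. We have shown that, conditionally on any trajectory counted by $M(a,b)$, the probabilities of the events $\mathcal E_{k,j}$ sum to at least $1/32$.

Now average over trajectories. Condition on $Z_j$, and apply the strong Markov property at $\sigma_k$ and at the subsequent meeting with $Z_j$. This gives
$$M(a,b)\le32(J+1)\sum_y\mu(y)\,H_{\{g=i'\}}(y,b).$$
The right side does not depend on $a$, and its sum over $b$ is at most $\beta$. $\blacksquare$

**Theorem 1. (Interaction across many levels has low rank)** Let $m,k\ge1$ be integers and $w=3Jk(m+1)$. Let $R$ be any absorption matrix, $0\le j\le k$, and $i$ an integer. The block of $R^j$ with rows $\{g\le i\}$ and columns $\{g\ge i+w\}$ is within $k\sqrt N\,2^{-m}$, in $\|\cdot\|_\infty$, of a matrix of rank
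$$O(km\,h^4s^2J^7).$$
The same holds with the two node sets exchanged.

*Proof.* First take $j=k=1$. Let $R^\circ(a,y)$ be the probability of absorption at $y$ without a visit to $\mathcal O$. Conditioning on the first node visited in $\mathcal O$ shows that $R-R^\circ$ has rank at most $|\mathcal O|$.

A trajectory that contributes to the block of $R^\circ$ reaches the levels $i,i+3J,\dots,i+3J(m+1)$ in this order. The block therefore factors as
$$A\,M_0M_1\cdots M_m\,A'.$$
All factors are substochastic. The factor $M_l$ describes the passage from level $i+3Jl$ to level $i+3J(l+1)$ without absorption, so it is bounded entrywise by a crossing matrix.

Set $\pi_l(b)=\max_aM_l(a,b)$, and discard the indices where it vanishes. By Lemma 3, $\sum_b\pi_l(b)\le\min(\beta,N)$. For $l\ge1$, regard $M_l$ as a map from $\ell^2(\pi_l)$ to $\ell^2(\pi_{l-1})$. Its squared Hilbert–Schmidt norm is
$$\sum_{a,b}\pi_{l-1}(a)\frac{M_l(a,b)^2}{\pi_l(b)}\le\sum_a\pi_{l-1}(a)\le\beta.$$
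Hence at most $4\beta$ of its singular values exceed $1/2$. Singular values satisfy $\sigma_{p+q+1}(MM')\le\sigma_{p+1}(M)\,\sigma_{q+1}(M')$. It follows that $M_1\cdots M_m$ is within $2^{-m}$, in operator norm, of a map of rank at most $4\beta m$.

By Cauchy–Schwarz, $M_0:\ell^2(\pi_0)\to\ell^\infty$ has norm at most $1$. Also, $A':\ell^\infty\to\ell^2(\pi_m)$ has norm at most $\sqrt N$. The block of $R$ is therefore within $\sqrt N\,2^{-m}$ of rank at most $|\mathcal O|+4\beta m$.

For higher powers, let $w_1=3J(m+1)$, and write $I_{\le i}$ and so on for the coordinate projections defined by $g$. Then
$$I_{\le i}R^jI_{\ge i+jw_1}=\big(I_{\le i}RI_{\ge i+w_1}\big)R^{j-1}I_{\ge i+jw_1}+I_{\le i}R\big(I_{<i+w_1}R^{j-1}I_{\ge i+jw_1}\big).$$
Since $\|R\|_\infty=1$, induction multiplies the rank and the error by at most $j$. The block in the statement is a submatrix of this one, and it vanishes for $j=0$. Downward crossings give the last assertion. $\blacksquare$

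## IV. Representations of Smooth Graph Signals

### A. Graph Signal Models

Fix absorption matrices $R_1,\dots,R_n$ and a maximum order $k\ge1$.

**Definition 2.** The *impulse responses* at a node $v$ are the signals $R_i^je_v$ and $(R_i^j)^{\mathsf T}e_v$, for $1\le i\le n$ and $0\le j\le k$.

They include the impulse $e_v$ itself. We seek one basis in which all of them are approximately sparse.

### B. Graph Dictionary

#### 1) Design

**Decomposition tree.** Set
$$m=\lceil\log_2(Nk/\epsilon)\rceil,\quad w=3Jk(m+1),\quad p=\lceil\log_{8/7}N\rceil,\quad s=4pw.$$
We build a binary tree of clusters $C$, each with a *neighborhood* $\mathcal N(C)\supseteq C$. The clusters need not be connected. The root and its neighborhood are both $\mathcal V$.

If $|C|\ge2$, take $g$ from Lemma 2. Choose $i$ uniformly from the $2p$ values $w,3w,\dots,(4p-1)w$, independently for each cluster. Define
$$C^-=C\cap\{g\le i\},\qquad\mathcal N(C^-)=\mathcal N(C)\cap\{g<i+w\},$$
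$$C^+=C\cap\{g>i\},\qquad\mathcal N(C^+)=\mathcal N(C)\cap\{g>i-w\}.$$
Each child has at most $7|C|/8$ nodes, so the tree has depth at most $p$.

**Lemma 4.** For some choice of the thresholds, every node lies in $O(\log^2N)$ neighborhoods.

*Proof.* Fix $v$, and let $n_l$ count the neighborhoods at depth $l$ that contain $v$. A neighborhood passes $v$ to both children only if $|g(v)-i|<w$, which has probability at most $1/(2p)$. For $0\le\alpha\le1$, we have $e^\alpha-1\le2\alpha$, and hence
$$\mathbb E\,e^{\alpha n_{l+1}}\le\mathbb E\,e^{\alpha(1+1/p)n_l}.$$
Since $(1+1/p)^p\le e$ and $n_0=1$, iteration gives $\mathbb E\,e^{n_l/e}\le e$ for $l\le p$. Summing over $v$ and $l$, we find an outcome in which all the counts are at most $e\ln(eN(p+1))$. $\blacksquare$

Fix such a tree.

**Wavelet basis.** We use the nested-space construction of Alpert [8] and of Tausch and White [9].

Let $C$ have parent $C'$. For each of the matrices $R_i^j$ and $(R_i^j)^{\mathsf T}$, consider the block with rows $C$ and columns $\mathcal N(C')\setminus\mathcal N(C)$. Theorem 1 gives a low-rank approximation of this block, with entrywise error at most $\epsilon/\sqrt N$. Let $F_C\subseteq\mathbb R^C$ be the span of the columns of all these approximations.

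Let $U_C$ be spanned by $\mathbf 1_C$ and the restrictions to $C$ of $F_{C''}$, over all nonroot clusters $C''\supseteq C$. We extend signals by zero. Then $U_C\subseteq U_{C^-}\oplus U_{C^+}$, so we can define the orthogonal complement
$$D_C=(U_{C^-}\oplus U_{C^+})\ominus U_C.$$
The leaves are singletons. We therefore have the orthogonal decomposition
$$\mathbb R^N=U_{\mathcal V}\oplus\bigoplus_{|C|\ge2}D_C.$$
The wavelet basis is the union of orthonormal bases of these summands.

#### 2) Properties

**Theorem 2. (Each source activates few wavelets)** For every node $v$, there is a set $I_v$ of
$$O\big(h^4nk^4\log^{17}(Nk/\epsilon)\big)$$
basis vectors whose span is within Euclidean distance $\epsilon$ of every impulse response at $v$.

*Proof.* Let $I_v$ consist of the basis vectors of $U_{\mathcal V}$ and of all $D_C$ with $v\in\mathcal N(C)$. These clusters form a subtree containing the root. The span of $I_v$ thus equals $\bigoplus U_C$, taken over a partition of $\mathcal V$ into clusters of two kinds.

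A cluster of the first kind is a singleton, on which every signal is represented exactly. A cluster $C$ of the second kind has $v\in\mathcal N(C')\setminus\mathcal N(C)$, where $C'$ is its parent. On such a cluster, an impulse response at $v$ is entrywise within $\epsilon/\sqrt N$ of a vector in $F_C\subseteq U_C$. The total error is at most $\epsilon$.

Put $\ell=\log(Nk/\epsilon)$. Then $J,m,p=O(\ell)$ and $s=O(k\ell^3)$. By Theorem 1, each approximating block has rank $O(h^4k^3\ell^{14})$. Hence
$$\dim F_C=O(h^4nk^4\ell^{14}),\qquad\dim U_C,\ \dim D_C=O(h^4nk^4\ell^{15}).$$
Lemma 4 contributes a further factor $O(\ell^2)$. $\blacksquare$

For example, take $n=k=1$, and store at each node $v$ the set $I_v$ and the corresponding coefficients of $e_v$ and $Re_v$. Then $R(u,v)=\langle e_u,Re_v\rangle$ can be computed within $2\epsilon$ from the two stored lists. Each list has length $O(h^4\log^{17}(N/\epsilon))$, even when absorption takes exponentially long.

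The dependence on $h$ cannot be removed.

**Theorem 3. (General graphs have no such basis)** For every $N$, there is a weighted undirected complete graph with the following property. In every orthonormal basis, one of the signals $e_v$ or $(I+L)^{-1}e_v$ needs $\Omega(N/\log N)$ terms to reach error $\epsilon=1/(200N)$.

*Proof.* Consider the $2^{N(N-1)/2}$ weightings with values in $\{1/(2N),1/N\}$, and write $R=(I+L)^{-1}$. For two different weightings,
$$L-L'=(I+L)(R'-R)(I+L').$$
The outer factors have absolute row and column sums at most $3$. So some entry of $R'-R$ has magnitude at least $1/(18N)$.

Suppose that every weighting has a basis in which $q$ terms suffice. The $2N$ signals have norm at most $1$. Record the positions of the $q$ largest coefficients of each, and their values rounded toward zero to multiples of $\epsilon/\sqrt N$. This takes $O(Nq\log N)$ bits.

Inner products of the recorded coefficient vectors give every entry of $R$ within $4\epsilon$, without knowledge of the basis. Since $8\epsilon<1/(18N)$, the record determines the weighting. Thus $Nq\log N=\Omega(N^2)$. $\blacksquare$

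## V. Representations of Piecewise-Smooth Graph Signals

### A. Graph Signal Models

Scale the weights so that all out-degrees are at most $1$. Let $\{S_c\}$ be a partition of $\mathcal V$. A *boundary node* is a node with an outgoing edge to another piece. The number $B$ of boundary nodes is at most the number of directed edges cut by the partition.

Let $L_c$ be the Laplacian of the subgraph induced on $S_c$, and let $L'=\bigoplus_cL_c$. We use only that $L'$ is a block-diagonal Laplacian with out-degrees at most $1$ that agrees with $L$ outside the boundary rows. The results therefore also hold when $L$ and the $L_c$ are transition Laplacians.

Fix $T\ge2$, and write $x_c$ for the restriction of $x$ to $S_c$. Signals may be complex.

**Definition 3.** A signal $x$ is a *piecewise diffusion* of order $k$ with source $b$ if, on every piece,
$$x_c=(I+t_cL_c)^{-k_c}b_c,$$
for some $t_c\in[1/T,T]$ and some integer $0\le k_c\le k$.

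**Definition 4.** Let $0<\gamma\le1/2$. A signal $x$ is *piecewise-bandlimited* with margin $\gamma$ and total bandwidth $K=\sum_cK_c$ if, on every piece, either $K_c=|S_c|$ or the following hold:

- $L_c=V_c\,\mathrm{diag}(\lambda_1,\lambda_2,\dots)V_c^{-1}$, with $|\lambda_1|\le|\lambda_2|\le\cdots$ and $\|V_c\|_2\|V_c^{-1}\|_2\le T$;
- the cutoff $\omega_c=|\lambda_{K_c+1}|$ is at least $1/T$;
- $x_c$ is a combination of eigenvectors with $|\lambda|\le(1-\gamma)\omega_c$.

Suppose that the graph is undirected, the pieces are connected, and the Laplacians are unnormalized. Let $U$ be the ratio of the largest to the smallest positive weight. For $K_c\ge1$, the first two conditions then hold automatically with $T=N^3U$. Indeed, the $V_c$ can be taken orthogonal, and a connected graph on at most $N$ nodes has spectral gap at least its smallest weight divided by $N^2$.

In this setting, Definition 4 is the Laplacian class of [1] with a margin added. The margin $\gamma=1/2$ is always available if $K_c$ counts the eigenvalues up to twice the largest frequency used. Some margin is needed: on an unweighted star, the second Fourier vector can be any unit vector in a space of dimension $N-2$.

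### B. Graph Dictionary

We use the basis of Section IV, built from lowpass filters at dyadic scales. Cutting the graph has the same effect as placing extra sources at the boundary nodes.

**Theorem 4. (One basis serves all partitions)** Given $G,T,k$ and $\epsilon$, there is an orthonormal basis in which every piecewise diffusion of order $k$ with source $b$ can be approximated, within Euclidean error $\epsilon\|b\|_1$, using
$$O\Big(h^4\big(k+\log(NT/\epsilon)\big)^{22}\,(\|b\|_0+B)\Big)$$
basis vectors.

*Proof.* Choose a positive integer $k'=O(k+\log(N/\epsilon))$ such that $\sqrt N\,3^k(2/3)^{k'}\le\epsilon/2$. Apply Theorem 2 with order $k'$ and accuracy $\epsilon'=\epsilon/(10k'NT)$. The absorption matrices are $(I+tL)^{-1}$, for the $O(\log T)$ powers of two $t\in[1/(2T),T]$.

Let $E$ be the span of the sets $I_v$, over the boundary nodes and the support of $b$. It involves the stated number of basis vectors.

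Fix a piece, and extend $b_c$ and $x_c$ by zero. Choose a power of two $t$ with $\theta=t/t_c\in(1/2,1]$. Put $R=(I+tL)^{-1}$ and $R'=(I+tL')^{-1}$, which are both stochastic. The Neumann series gives
$$(I+t_cL')^{-1}=\sum_{j\ge1}\theta(1-\theta)^{j-1}R'^{\,j}.$$
Thus $x_c=\mathbb E[R'^{\,\xi}]\,b_c$, where $\xi$ is a sum of $k_c$ independent geometric variables with parameter $\theta$. Since $\mathbb E(3/2)^\xi\le3^k$, discarding the terms with $\xi>k'$ costs at most $\epsilon\|b_c\|_1/2$.

For $j\le k'$, the identity $R'-R=tR(L-L')R'$ telescopes to
$$R'^{\,j}b_c=R^jb_c+\sum_{i=1}^jR^i\Big[t(L-L')R'^{\,j-i+1}b_c\Big].$$
Each bracketed vector is supported on the boundary nodes and has $\ell^1$ norm at most $4NT\|b_c\|_1$. By Theorem 2, the distance from $R'^{\,j}b_c$ to $E$ is at most
$$\epsilon'(1+4k'NT)\|b_c\|_1\le\epsilon\|b_c\|_1/2.$$
Hence $x_c$ is within $\epsilon\|b_c\|_1$ of $E$. The space $E$ is the same for all pieces, so summing over $c$ completes the proof. $\blacksquare$

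We next approximate a bandlimited signal by a diffusion with few sources, in the spirit of Pesenson's variational splines [19].

**Theorem 5. (Piecewise-bandlimited signals are sparse)** Given $G,T,\gamma$ and $\epsilon$, there is an orthonormal basis in which every signal $x$ of Definition 4 can be approximated, within Euclidean error $\epsilon\|x\|_2$, using at most $\Lambda(K+B)$ basis vectors, where
$$\Lambda=O\Big(h^4\big(\gamma^{-2}\log(NT/\epsilon)\big)^{22}\Big).$$

*Proof.* Choose an integer $k=O(\gamma^{-1}\log(NT/\epsilon))$ with $(N+1)T^2e^{-3\gamma k/4}\le\epsilon/2$. On a piece with $K_c=|S_c|$, take $b_c=x_c$ and $k_c=0$.

On any other piece, take $k_c=k$ and $t_c=4/(\gamma\omega_c)$. By Gershgorin's theorem, the eigenvalues of $L_c$ have nonnegative real part and modulus at most $2$. Hence $2\le t_c\le4T/\gamma$, and
$$|1+t_c\lambda|\ge\frac4\gamma\quad\text{if }|\lambda|\ge\omega_c,\qquad|1+t_c\lambda|\le\frac4\gamma\,e^{-3\gamma/4}\quad\text{if }|\lambda|\le(1-\gamma)\omega_c.$$
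The vector $z=(I+t_cL_c)^kx_c$ therefore satisfies
$$\|z\|_2\le T(4/\gamma)^ke^{-3\gamma k/4}\|x_c\|_2.$$

Let $A$ consist of the first $K_c$ rows of $V_c^{-1}$. As in the maximum-volume method [20], choose $K_c$ columns of $A$ whose determinant has the largest modulus. By Cramer's rule, every column of $A$ is a combination of these with coefficients of modulus at most $1$. So there is a vector $b_c$, supported on the chosen nodes, with
$$Ab_c=Az,\qquad\|b_c\|_\infty\le\|z\|_1.$$
In particular, $\|b_c\|_2\le N\|z\|_2$.

The difference $z-b_c$ involves only eigenvectors with $|\lambda|\ge\omega_c$. Consequently,
$$\|x_c-(I+t_cL_c)^{-k}b_c\|_2\le T(\gamma/4)^k(N+1)\|z\|_2\le\frac\epsilon2\|x_c\|_2.$$

Thus $x$ is within $\epsilon\|x\|_2/2$ of a piecewise diffusion whose source satisfies
$$\|b\|_0\le K,\qquad\|b\|_1\le N^2T(4/\gamma)^k\|x\|_2.$$
Apply Theorem 4 with $4T/\gamma$ in place of $T$ and with accuracy $\epsilon/(2N^2T(4/\gamma)^k)$. None of these parameters depends on the signal or the partition. The quantity raised to the power $22$ is $O(\gamma^{-2}\log(NT/\epsilon))$. $\blacksquare$

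### C. Graph Signal Processing Tasks

Let $\Psi$ be the basis matrix of Theorem 5. Let $x$ be a real signal of Definition 4 with $\Lambda(K+B)\le q\le N$. None of the following procedures needs to know the partition.

**Approximation.** Since the basis is orthonormal, keeping the $q$ largest entries of $\Psi^{\mathsf T}x$ gives relative error at most $\epsilon$.

**Denoising.** Suppose that $x$ is observed with independent $\mathcal N(0,\sigma^2)$ noise at every node. For a signal with coefficients $a_i$ in an orthonormal basis, soft thresholding at $\sigma\sqrt{2\ln N}$ has risk at most $(2\ln N+1)(\sigma^2+\sum_i\min(a_i^2,\sigma^2))$ [21]. Hence
$$\mathbb E\|\hat x-x\|_2^2\le(2\ln N+1)\big((q+1)\sigma^2+\epsilon^2\|x\|_2^2\big).$$

**Sampling and recovery.** Let $A$ be a Gaussian matrix whose number of rows is a sufficiently large constant times $q\log N$. With high probability, $\ell^1$ minimization recovers every vector $a$ from $Aa$ with Euclidean error $O(\|a-a_q\|_1/\sqrt q)$, where $a_q$ keeps the $q$ largest entries [22].

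The matrix $A\Psi$ is again Gaussian. Thus all the signals $x$ above are recovered from $Ax$ with relative error $O(\sqrt N\epsilon)$. Replacing $\epsilon$ by $\epsilon/\sqrt N$ changes the bound on $\Lambda$ by only a constant factor. This gives blind recovery for the compressed sampling pattern of [1]. It does not address sampling at individual nodes.

## VI. Conclusions

The closest earlier work falls into three groups.

- **Graph wavelets.** The Haar-like bases of [1], [2], [4] have sparsity guarantees for piecewise-constant signals. The piecewise-smooth dictionaries of [1], [2] apply without an excluded minor, but they are redundant and their error depends on the partitioning. Diffusion wavelets [5] are built by compressing powers of a diffusion operator. Graph samplets [7] are orthonormal and have higher vanishing moments, under the assumption that the graph consists of manifold patches. Our use of nested spaces follows [8], [9].
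- **Far-field approximation.** Low rank between separated sets underlies the fast multipole method [10] and hierarchical matrices. Iterating across layers to gain exponential accuracy is the method of Bebendorf and Hackbusch [11], and Bebendorf [12] treats high-contrast coefficients in a flux norm. These works concern kernels and elliptic operators on Euclidean domains. Composing nuclear maps through Hilbert spaces is also classical [23]. Our contribution is to find suitable layers for an arbitrary directed walk, through Lemmas 1–3.
- **Separators.** The use of flows and crossings to find a forbidden minor is due to Biswal, Lee and Rao [13]. Matoušek [14] and Lee [15] developed flow arguments for intersecting connected regions. Our cells can overlap heavily, so we route through them along random strands. Thorup [18] gave compact representations of reachability and approximate distances in planar directed graphs. Theorem 2 is a counterpart for absorption probabilities, with additive error and polylogarithmic dependence on the accuracy.

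We have shown that an excluded minor suffices for sparse, accurate orthonormal representations of lowpass impulse responses, with no symmetry and no restriction on the weights. For the piecewise-smooth signals of Definitions 3 and 4, with fixed order or margin, the cost of an unknown partition is polylogarithmic per boundary node. Reducing the exponents and constructing the bases quickly remain open.
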